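\documentclass{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}
\newcommand{\bI}{\mathbf I}
\newcommand{\bV}{\mathbf V}
\newcommand{\bX}{\mathbf X}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\Tr}{Tr}

\title{Sparse Principal Component Analysis of Stationary Fields\\ via Wave Packets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse principal component analysis (SPCA) is often applied to spatial fields whose principal components are not sparse at all. We determine how much accuracy is lost when every loading vector is limited to $s$ nonzero entries. We use the Zou--Hastie--Tibshirani formulation, which has a sparse encoder and an orthonormal decoder. The field is stationary on a large $d$-dimensional grid, its spectral density is known, smooth and positive, and a fixed fraction of the components is retained. We assume that the frequencies retained by PCA form a convex set with a regular, positively curved boundary. For $d=1,2,3$, the optimal excess error per variable is $s^{-4/(d+1)+o(1)}$. The lower bound holds for arbitrary supports, and the upper bound is attained by an explicit system of wave packets. Modes confined to cubes of $s$ points have error at least of order $s^{-2/d}$, so they are polynomially suboptimal in two and three dimensions. We also show that the orthogonality constraint can be costly. In one dimension, with half of the components retained, removing it reduces the error to $O(e^{-\sqrt s})$.
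\end{abstract}

\section{Introduction}

Measurements of fluids, oceans and the atmosphere are often close to homogeneous over large regions of space. For such data, principal component analysis (PCA) returns Fourier-like modes that extend over the whole domain~\cite{BHL}. Sparse principal component analysis (SPCA) replaces these by modes that involve few measurements~\cite{ZHT}. Erichson et al.~\cite{EZM} used variable projection to make SPCA practical for large spatial fields and for nonconvex regularizers. In their flow example, the sparse modes capture almost as much variance as the global ones. This raises two questions. How much variance must be given up at a given sparsity? And are the best sparse modes compact patches?

The statistical theory of SPCA assumes that the true principal subspace is sparse~\cite{JL,CMW,ZYX}, which fails for a stationary field. Without this assumption, Magdon-Ismail and Boutsidis~\cite{MB} showed that $O(k/\varepsilon)$ nonzeros per component suffice to match the error of $k$ principal components within a factor $1+\varepsilon$. Their bound is vacuous when $k$ is proportional to the number of variables, as it must be to capture a fixed share of the variance on a large domain. The closely related compressed modes of Ozoli\c{n}\v{s} et al.~\cite{OLCO} were proved by Barekat~\cite{Bar} to be consistent, for a fixed number of modes and a vanishing $\ell_1$ penalty. None of these results determines the error at a fixed number of nonzeros per mode on a large domain.

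\paragraph{Contributions of this work}
We find the optimal exponent in dimensions one to three, for stationary fields with a smooth positive spectrum and a convex, positively curved passband (Assumption~\ref{ass}). The excess errors are as follows, up to factors $s^{o(1)}$.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $d=1$ & $d=2$ & $d=3$\\
\midrule
Any $s$ points per mode (upper and lower bound) & $s^{-2}$ & $s^{-4/3}$ & $s^{-1}$\\
A cube of $s$ points per mode (lower bound) & $s^{-2}$ & $s^{-1}$ & $s^{-2/3}$\\
\bottomrule
\end{tabular}
\end{center}
Thus the sparsity needed for a given accuracy does not grow with the domain, and in two and three dimensions optimal sparsity is incompatible with compact modes. The lower bound rests on a half-space uncertainty principle. The upper bound requires an orthonormal system adapted to a curved set in which \emph{every} member is essentially supported on few points. Wave packets for the disk were recently constructed in~\cite{HIM}, but they form a frame, and a frame cannot serve as an orthonormal decoder. Finally, a one-dimensional example shows that the orthogonality constraint, on which the variable projection of~\cite{EZM} relies, can turn a root-exponential rate into a polynomial one.

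\paragraph{Organization}
Section~\ref{sec:back} recalls SPCA and stationary fields. Section~\ref{sec:form} formulates the problem in frequency space, and Section~\ref{sec:main} states the results. Section~\ref{sec:disc} discusses their scope. The proofs are in the appendices.

\paragraph{Notation}
Matrices are bold capitals, and $a_j,b_j$ are the columns of $\bA,\bB$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\|b\|_0$ counts nonzero entries. Vectors on a subset of $\Z^d$ are extended by zero. We write $\hat u(\xi)=\sum_xu(x)e^{-2\pi ix\cdot\xi}$ for $\xi$ in the torus $\T=[-\frac12,\frac12)^d$. Positive constants $c,C$ may change from line to line and never depend on $s$ or on the size of the grid.

\section{Background}\label{sec:back}

\subsection{Sparse Principal Component Analysis}
For a data matrix $\bX$ with $p$ columns, we consider the model of Zou, Hastie and Tibshirani~\cite{ZHT} with a cardinality constraint:
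\begin{equation}\label{eq:spca}
\min_{\bA,\bB\in\R^{p\times k}}\ \|\bX-\bX\bB\bA^\top\|_F^2
\quad\text{subject to}\quad \bA^\top\bA=\bI,\quad \|b_j\|_0\le s\ \text{ for all }j .
\end{equation}
Because the decoder $\bA$ is orthonormal, it can be eliminated by solving a Procrustes problem. The variable projection method~\cite{EZM} alternates this step with a proximal gradient step in the encoder $\bB$. For~\eqref{eq:spca}, the proximal map keeps the $s$ entries of largest magnitude in each column.

\subsection{Stationary Fields}
The variables are the values of a field on $\{1,\dots,m\}^d$, so $p=m^d$. Their covariance is
\[
\bC_{xy}=\int_\T\sigma(\xi)e^{2\pi i(x-y)\cdot\xi}\,d\xi,
\]
and $\bX$ is any matrix with $\bX^\top\bX=\bC$. On a large grid, PCA retains the frequencies at which the spectral density $\sigma$ exceeds some level $\mu$. We call $\Omega=\{\sigma>\mu\}$ the passband.

\begin{assumption}\label{ass}
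The density $\sigma$ is smooth, even and positive. The passband is a nonempty convex set whose closure lies in $(-\frac12,\frac12)^d$, and $\sigma<\mu$ outside this closure. On $\partial\Omega$, the gradient of $\sigma$ is nonzero and all principal curvatures are positive. The number of components is $k=\lfloor|\Omega|p\rfloor$.
\end{assumption}

The geometric conditions hold for all sufficiently small ratios $|\Omega|$ if the maximum of $\sigma$ is attained only at the origin and is nondegenerate. Mat\'ern and squared exponential covariances are examples. All constants may depend on $\sigma$ and $\mu$.

\section{Problem Formulation for Stationary SPCA}\label{sec:form}

Let $\bV$ contain the leading $k$ eigenvectors of $\bC$. The excess error per variable is
\[
\cE(\bA,\bB)=p^{-1}\big(\|\bX-\bX\bB\bA^\top\|_F^2-\|\bX-\bX\bV\bV^\top\|_F^2\big),
\]
and $\cE_m(s)$ denotes its minimum under the constraints of~\eqref{eq:spca}.

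For a real or complex matrix $\bA$ whose rows are indexed by a box $\Lambda$, put $\rho_\bA=|\Lambda|^{-1}\sum_j|\hat a_j|^2$. If the columns are orthonormal, Bessel's inequality gives $0\le\rho_\bA\le1$, as in the argument of Li and Yau~\cite{LY}. We then define the \emph{deficit}
\begin{equation}\label{eq:def}
\Delta_\mu(\bA)=\int(\sigma-\mu)_+-\frac{\Tr\bA^*(\bC-\mu\bI)\bA}{|\Lambda|}
=\int|\sigma-\mu|\,|\rho_\bA-1_\Omega| .
\end{equation}
The set $\{|\sigma-\mu|\le t\}$ has measure at most $Ct$. Splitting at $t=\Delta_\mu(\bA)^{1/2}$ gives
\begin{equation}\label{eq:L1}
\int|\rho_\bA-1_\Omega|\le C\Delta_\mu(\bA)^{1/2}.
\end{equation}
The residual in~\eqref{eq:spca} is the orthogonal sum of $\bX(\bI-\bA\bA^\top)$ and $\bX(\bA-\bB)\bA^\top$. Hence
\begin{equation}\label{eq:split}
\cE(\bA,\bB)=\Delta_\mu(\bA)-\Delta_\mu(\bV)+p^{-1}\|\bX(\bA-\bB)\|_F^2 .
\end{equation}
Here $\Delta_\mu(\bV)\to0$ as $m\to\infty$. This is a form of Szeg\H{o}'s theorem, and it also follows from Appendix~\ref{app:upper}, since $\bV$ minimizes the deficit. So for fixed $\varepsilon>0$ and large $m$,
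\begin{equation}\label{eq:conseq}
\cE(\bA,\bB)\le\varepsilon\quad\Longrightarrow\quad
\Delta_\mu(\bA)\le2\varepsilon\quad\text{and}\quad\int\rho_{\bA-\bB}\le C\varepsilon .
\end{equation}
An accurate solution must therefore resolve the edge of the passband to within about $\sqrt\varepsilon$.

\section{Optimal Rates for Sparse PCA}\label{sec:main}

\subsection{The Cost of Sparsity}

\begin{theorem}[Optimal exponent]\label{thm:main}
Let $d\in\{1,2,3\}$ and let Assumption~\ref{ass} hold. For every $\delta>0$ and all large $s$,
\[
c\,\big(s\log^{d+2}s\big)^{-\frac4{d+1}}\ \le\ \liminf_{m\to\infty}\cE_m(s)\ \le\ \limsup_{m\to\infty}\cE_m(s)\ \le\ C_\delta\,s^{-\frac4{d+1}+\delta}.
\]
\end{theorem}

The upper bound is proved in Appendix~\ref{app:upper} and the lower bound in Appendix~\ref{app:lower}.

The exponent has a simple geometric explanation. The layer of depth $t=\sqrt\varepsilon$ below $\partial\Omega$ splits into nearly flat caps of width $\sqrt t$, as in the theory of spherical multipliers~\cite{Fef}. A wave packet with frequencies in one cap is a needle of length $t^{-1}$ and width $t^{-1/2}$. It occupies $s=t^{-(d+1)/2}$ grid points, which gives $\varepsilon=s^{-4/(d+1)}$.

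For the lower bound we must show that scattered supports can do no better. The tool is the following inequality.

\begin{lemma}[Half-space uncertainty principle]\label{lem:up}
Let $b$ be a vector on $\Z^d$ with $\|b\|_0\le s$, where $s\ge2$. For every $\xi\in\Omega$ and every half-space $H\subset\R^d$ whose boundary contains $\xi$,
\[
|\hat b(\xi)|^2\le C\,s\log^{d+2}s\int_{H\cap\T}|\hat b|^2+Cs^{-2}\|b\|^2 .
\]
\end{lemma}

For the upper bound we must make the packets orthogonal. In three dimensions we cut the passband into prisms and discard the packets that are too large. In two dimensions these cuts would cost about $1/s$, which is too much. There we straighten the boundary by unitary operators instead. They are built from reflections along the edges of a binary tree, and they concentrate the effect of curvature on so few modes that these can be discarded.

\subsection{Sparsity versus Localization}

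\begin{theorem}[Compact modes are suboptimal]\label{thm:diam}
In the setting of Theorem~\ref{thm:main}, let $\varepsilon>0$ be small and let $m$ be large in terms of $\varepsilon$. If $\bA^\top\bA=\bI$ and $\cE(\bA,\bB)\le\varepsilon$, then some column of $\bB$ has a support of diameter at least $c\,\varepsilon^{-1/2}$.
\end{theorem}

See Appendix~\ref{app:diam} for the proof. In particular, modes confined to cubes of $s$ points have excess error at least $cs^{-2/d}$. A minimizer of~\eqref{eq:spca} must contain a mode of diameter at least $s^{2/(d+1)-o(1)}$. For $d=2,3$, such a mode fills a vanishing fraction of any cube that contains it.

\subsection{The Cost of Orthogonality}

\begin{theorem}[Unconstrained decoders]\label{thm:free}
Let $d=1$ and let Assumption~\ref{ass} hold with $\Omega=(-\frac14,\frac14)$. If the constraint $\bA^\top\bA=\bI$ is dropped from~\eqref{eq:spca}, then the upper limit of the optimal excess error as $m\to\infty$ is at most $Ce^{-\sqrt s}$.
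\end{theorem}

See Appendix~\ref{app:free} for the proof. For such a field, error $\varepsilon$ requires $\varepsilon^{-1/2+o(1)}$ nonzeros per mode with an orthonormal decoder, and only $O(\log^2(1/\varepsilon))$ with a general one.

\section{Discussion}\label{sec:disc}

For the fields considered here, SPCA comes close to PCA even though no sparse ground truth exists. The rate is set by the geometry of the passband, and in two and three dimensions it cannot be reached with compact patches.

\paragraph{Sampling and Computation}
The theorems concern the population covariance. Since $\bC\succeq(\min\sigma)\bI$, a perturbation of $\bC$ that is $o(1)$ in operator norm changes every reconstruction error by a factor $1+o(1)$. Theorem~\ref{thm:main} therefore holds in probability for $n$ independent Gaussian snapshots if $n/p\to\infty$. We make no claim for $n\ll p$. Nor do we claim that variable projection reaches the optimal rate from its usual starting point.

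\paragraph{Methodological Extensions}
The proof of the lower bound uses $d\le3$, and we leave higher dimensions open. Other open problems are the removal of the factor $s^{o(1)}$, nonconvex passbands, and unconstrained decoders for $d\ge2$.

\appendix

\section{Technical Preliminaries}\label{app:prelim}

Fix a small $\delta>0$ and let $L$ be a large power of $4$. A quantity is \emph{negligible} if it is $O(L^{-N})$ for every $N$. For operators, $\approx$ denotes a negligible difference in norm. We write $S\lesssim S'$ if $S\le C_\delta L^{C\delta}S'$, with an absolute constant in the exponent. A vector has \emph{size} $\lesssim S$ if it differs negligibly in $\ell^2$ from a vector with $\lesssim S$ nonzeros.

\paragraph{Local sines}
Fix a smooth $\zeta:\R\to[0,1]$ that vanishes on $(-\infty,-1]$ and satisfies $\zeta(t)^2+\zeta(-t)^2=1$. Take consecutive intervals $I=[u,u']$, and a radius $\epsilon_u>0$ at each endpoint with $\epsilon_u+\epsilon_{u'}\le|I|$. Put $\omega_I(t)=\zeta((t-u)/\epsilon_u)\,\zeta((u'-t)/\epsilon_{u'})$. The functions
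\begin{equation}\label{eq:sine}
(2/|I|)^{1/2}\,\omega_I(t)\sin\!\big(\pi(j+\tfrac12)(t-u)/|I|\big),\qquad j\ge0,
\end{equation}
are orthonormal in $L^2(\R)$. If the endpoints lie in $\Z+\frac12$, their integer samples with $0\le j<|I|$ are orthonormal in $\ell^2(\Z)$. These facts are due to Coifman, Meyer and Malvar; see~\cite{CM} and~\cite[Ch.~8]{Mal}. We take $\epsilon_u$ to be half the length of the shorter adjacent interval.

\paragraph{Meyer wavelets}
There is a Schwartz function $\psi$, with $\hat\psi$ supported in $\frac13\le|\xi|\le\frac43$, such that the functions $\psi_{\ell,r}(x)=\ell^{-1/2}\psi(x/\ell-r)$, with $\ell$ dyadic and $r\in\Z$, are orthonormal. The projection onto those of scale $\ell$ is $Q_{\ell/2}-Q_\ell$. Here $Q_\ell$ is an orthogonal projection that is the identity on frequencies $|\xi|\le\frac1{3\ell}$ and zero on frequencies $|\xi|\ge\frac2{3\ell}$~\cite[Ch.~7]{Mal}. For $\ell\ge4$, sampling at the integers preserves their inner products.

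\paragraph{Packets}
Let $\phi$ range over a bounded subset of $C_c^\infty(\R^d)$, and let $G$ be an invertible matrix with $\|G\|\le C$ and $V=|\det G|$. The inverse Fourier transform of $V^{-1/2}\phi(G^{-1}(\xi-\xi_0))e^{-2\pi iy\cdot\xi}$ is bounded by $C_NV^{1/2}(1+|G^\top(x-y)|)^{-N}$. For $R\ge1$, the ellipsoid $|G^\top(x-y)|\le R$ contains at most $CR^d/V$ lattice points. So this \emph{packet}, centered at $y$, has size $\lesssim1/V$.

\paragraph{Chords of the passband}
For $d\ge2$, write $\Omega=\{(\eta,\xi):\eta\in\Omega^\flat,\ \alpha(\eta)<\xi<\beta(\eta)\}$ with $\Omega^\flat\subset\R^{d-1}$. Let $v=v(\eta)$ be the distance from $\eta$ to $\partial\Omega^\flat$. Then
\begin{equation}\label{eq:chord}
\beta-\alpha\asymp\sqrt v,\qquad |\nabla^r\alpha|+|\nabla^r\beta|\le C_r\,v^{1/2-r}\ \ (r\ge1),\qquad|\partial_\xi\sigma|\le C\sqrt v,
\end{equation}
where the last bound holds for $\xi$ within $O(\sqrt v)$ of the chord. Away from $\partial\Omega^\flat$ this is the implicit function theorem. At a point of $\partial\Omega$ above $\partial\Omega^\flat$ we have $\partial_\xi\sigma=0$, $\partial_\xi^2\sigma<0$ and $\nabla_\eta\sigma\ne0$. The Malgrange preparation theorem then writes $\sigma-\mu$ locally as a positive smooth multiple of $q(\eta)-(\xi-q_0(\eta))^2$, with $q,q_0$ smooth and $q\asymp v$ on $\Omega^\flat$. This gives~\eqref{eq:chord}. Treating $\mu$ as a parameter shows that the constants are uniform for nearby levels.

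\section{Proof of the Upper Bound}\label{app:upper}

\subsection{Reduction to a Single Box}

\begin{proposition}\label{prop:block}
Let $d\le3$. Uniformly for $\mu'$ near $\mu$, there are a box $\Lambda$ with all sides at least $L^2$ and complex matrices $\bA,\bB$ with rows indexed by $\Lambda$, such that $\bA^*\bA=\bI$ and
\[
\|b_j\|_0\lesssim L^{(d+1)/2}\ \text{ for all }j,\qquad
\Delta_{\mu'}(\bA)+|\Lambda|^{-1}\|\bA-\bB\|_F^2\lesssim L^{-2}.
\]
\end{proposition}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $\varepsilon$, with $L^{-2}\le\varepsilon\lesssim L^{-2}$, be the second bound in the proposition. Apply the proposition at the levels $\mu_\pm=\mu\pm C_1\sqrt\varepsilon$. By~\eqref{eq:L1}, the number of columns per site is within $C\sqrt\varepsilon$ of $|\{\sigma>\mu_\pm\}|$. For a large constant $C_1$, these two densities lie on opposite sides of $|\Omega|$. The first formula in~\eqref{eq:def} shows that both matrices have $\Delta_\mu\le C\varepsilon$.

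To obtain real vectors, use two disjoint copies of the box. Replace each column $a$ by $(\operatorname{Re}a,\operatorname{Im}a)$ and $(-\operatorname{Im}a,\operatorname{Re}a)$, and treat $\bB$ likewise. This preserves orthonormality and at most doubles the number of nonzeros. If covariances between boxes are ignored, it also preserves the variance of each column.

Cover all but $o(p)$ sites of the grid by disjoint pairs of boxes of the two kinds. Choose their proportions so that there are between $k$ and $k+o(p)$ columns, and discard the surplus. The entries of $\bC$ that join different boxes have absolute sum at most $Cp/L^2$, so they change $\Tr\bA^\top\bC\bA$ by at most this amount. Thus
\[
\Delta_\mu(\bA)+p^{-1}\|\bA-\bB\|_F^2\le C\varepsilon+o(1).
\]
Now apply~\eqref{eq:split} and $\Delta_\mu(\bV)\ge0$, with the largest $L$ that the sparsity $s$ permits. Since $\delta$ is arbitrary, the bound follows.
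\end{proof}

In proving the proposition we write $\mu$ for $\mu'$. It is enough to find fewer than $|\Lambda|$ vectors with the following properties: their Gram matrix is $\approx\bI$, they have size $\lesssim L^{(d+1)/2}$, they are negligible outside $\Lambda$, and they satisfy the required bound on the trace in~\eqref{eq:def}. Indeed, let $\bB$ consist of their sparse truncations, and let $\bA$ be a polar factor of $\bB$. Then $\|\bA-\bB\|_F^2$ is the sum of the squared distances of the singular values of $\bB$ from $1$. This is negligible per column, and so is the change in the trace.

\subsection{One Dimension}
Let $\Omega=(-\beta,\beta)$ and $\omega(\xi)=\zeta(L(\xi+\beta))\,\zeta(L(\beta-\xi))$. The translates of $\omega^2$ by $2\beta\Z$ sum to one. So the functions $(2\beta)^{-1/2}\omega(\xi)e^{-2\pi ir\xi/(2\beta)}$, $r\in\Z$, are orthonormal. Their inverse transforms are centered at $r/(2\beta)$ and have size $\lesssim L$. For those centered in a long interval, $\rho$ tends to $\omega^2$. Hence the deficit is $O(L^{-2})$.

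\subsection{Three Dimensions}

\paragraph{Prisms}
Take a Whitney decomposition of $\Omega^\flat$ into dyadic squares $Q$ of side comparable to $c_0v$. Here $v$ is the distance from $Q$ to $\partial\Omega^\flat$, and $c_0$ is a small constant. Keep the squares with $v\ge1/L$. By~\eqref{eq:chord}, on a dyadic subsquare $Q'\subset Q$ of side $h$, the functions $\alpha,\beta$ differ from their tangent planes at the center by at most $\kappa=Kh^2v^{-3/2}$, for a constant $K$. Let $\alpha_{Q'},\beta_{Q'}$ be these planes, moved into $\Omega$ by $10\kappa$ in the $\xi$ direction.

Over $Q$ we use the prism between $\alpha_Q$ and $\beta_Q$. Over each proper dyadic subsquare $Q'$ with parent $Q''$, we use the prism between $\beta_{Q''}$ and $\beta_{Q'}$, and likewise for $\alpha$. These latter prisms have thickness between $25\kappa$ and $35\kappa$. Stop subdividing when $h^2\le v/L$. The prisms are disjoint and lie in $\Omega$. If $c_0$ is small, the thickness of each varies by a factor of at most $3/2$.

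By~\eqref{eq:chord}, $\sigma-\mu\le Ch^2/v$ on a prism whose base has side $h$, and $\sigma-\mu\le C/L$ on the uncovered part of $\Omega$. Summing over the prisms $T$,
\begin{equation}\label{eq:sumT}
\sum_T\max_T(\sigma-\mu)\le C\log L\sum_Q|Q|/v\le C\log^2L .
\end{equation}

\paragraph{Packets in a prism}
An affine change of variables, which only translates and rescales $\eta$, takes a prism to
\[
\{z=(z',z_3):z'\in(-\tfrac12,\tfrac12)^2,\ |z_3|<\tfrac12+\lambda\cdot z'\},\qquad\text{where }|\lambda\cdot z'|\le\tfrac1{10}.
\]
As in~\cite{Isr}, use the system~\eqref{eq:sine} on $(-\frac12,\frac12)$ with endpoints $\pm(\frac12-2^{-i})$, $i\ge1$. Form tensor products and evaluate them at $(z',z_3+\lambda\cdot z')$. This gives an orthonormal system on a parallelepiped. Its bottom face is that of the prism, and its top face is the image of the top of the prism under $z'\mapsto-z'$.

Take a smooth $\theta$ that is $0$ for $z_3\le-\frac14$ and $1$ for $z_3\ge\frac14$, and apply
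\[
f\longmapsto\tfrac12\big(1+e^{i\pi\theta(z_3)}\big)f(z',z_3)+\tfrac12\big(1-e^{i\pi\theta(z_3)}\big)f(-z',z_3).
\]
This map is unitary, since it fixes the even part of $f$ in $z'$ and multiplies the odd part by a phase. It fixes the bottom and reflects the top. So we obtain an orthonormal system supported in $T$.

A member with intervals $I_1,I_2,I_3$ is a sum of at most $16$ packets with $V=|T||I_1||I_2||I_3|$. Keep the triples of intervals with $V\ge L^{-2}$. Their members have size $\lesssim L^2$. The values of $V$ for the other triples sum to $O(L^{-2}\log^2L)$.

\paragraph{Counting}
Let $h$ be the side of the base of $T$ and $h_3$ its central thickness. The packets with indices $j_1,j_2,j_3$ are centered at
\[
x_3=\pm\frac{j_3+1/2}{2h_3|I_3|},\qquad x_i=\pm\frac{j_i+1/2}{2h|I_i|}+O_L(|x_3|)\quad(i=1,2).
\]
Keep the indices for which the first fraction is at most $M$ and the other two are at most $M^2$. Let $M\to\infty$ with $L$ fixed. All kept vectors are negligible outside a box $\Lambda$ of volume $(8+o(1))M^5$. Each kept triple contributes $(V+o(1))|\Lambda|$ vectors.

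Consequently $\int_T(1-\rho_\bA)\lesssim L^{-2}$ for each prism, and $\rho_\bA$ has negligible mass outside the prisms. The uncovered part of $\Omega$ contributes $O(L^{-2})$ to~\eqref{eq:def}. By~\eqref{eq:sumT}, $\Delta_\mu(\bA)\lesssim L^{-2}$.

\subsection{Two Dimensions}

Let $x,y$ be the grid coordinates dual to $\xi,\eta$, and put $w=L^{-1/2}$.

\paragraph{Step 1: Rows}
Row $n$ is the chord with endpoints $\alpha_n=\alpha(n/L)$ and $\beta_n=\beta(n/L)$. Working outward from the center, divide the rows into $O(\log L)$ groups of consecutive rows. Give each group a number of rows of the form $2^J-1$, between $\frac18$ and $\frac12$ of the number that remain on its side. Stop when the number remaining falls below a large constant. Let $\cN$ be the set of rows used. By~\eqref{eq:chord}, we may assume $\beta_n-\alpha_n\ge10w$ on $\cN$.

Let $u_{j,n}(\eta)=u_{j,0}(\eta-n/L)$ be the system~\eqref{eq:sine} for the intervals $[n/L,(n+1)/L]$. Its windows $\omega_n$ satisfy $\sum_{n\in\Z}\omega_n^2=1$. For $F\in\ell^2(\Z;\mathbb C^\cN)$ put
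\[
(U_jF)(x,y)=\check u_{j,0}(y)\sum_nF_n(x)e^{2\pi iny/L},\qquad j\ge0,
\]
where $\check u$ is the inverse Fourier transform. The $U_j$ are isometries into $\ell^2(\Z^2)$ with orthogonal ranges. The factor $\check u_{j,0}$ decays rapidly, on the scale $L$, away from $y=\pm(j+\frac12)L/2$.

Regard $\bC$ as an operator on $\ell^2(\Z^2)$. By the Riemann--Lebesgue lemma, $U_j^*(\bC-\mu\bI)U_j$ converges in norm as $j\to\infty$. The limit $\mathsf H$ acts on row $n$ as the Fourier multiplier
\begin{equation}\label{eq:H}
\mathsf H_n(\xi)=L\int(\sigma(\eta,\xi)-\mu)\,\omega_n(\eta)^2\,d\eta=\sigma(n/L,\xi)-\mu+O(1/L).
\end{equation}
The terms that join adjacent rows vanish in the limit because $\cos\pi(j+\frac12)=0$.

\paragraph{Step 2: Straightening the boundary}
The modulation $e^{2\pi i\alpha_nx}$ moves frequency zero to the end of each row. For large $x$, its oscillation in $n$ destroys sparsity in $y$. We correct it by a slowly varying unitary matrix.

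\begin{lemma}\label{lem:tree}
Consider a group of $N$ rows, and put $v=N/L$. There are an orthonormal basis of $\mathbb C^N$, a width $h(g)\ge1$ for each basis vector $g$, and unitary matrices $\Gamma_\gamma(x)=\operatorname{diag}(e^{2\pi i\gamma_nx})\,G_\gamma(x)$ for $\gamma\in\{\alpha,\beta\}$ and $x\in\R$, with the following properties.
\begin{itemize}
\item[(a)] $\|G_\gamma^{(r)}(x)\|\le C_rL^{-r}$ for every $r$.
\item[(b)] For each $x$ and $g$, the function $y\mapsto\sum_n(\Gamma_\gamma(x)g)_ne^{2\pi iny/L}$ is negligible outside $\lesssim L/h(g)$ residue classes modulo $L$.
\item[(c)] For $H\ge1$, the number of $g$ with $h(g)<H$ is $\lesssim\min(H^2/\sqrt v,\,N)$.
\end{itemize}
\end{lemma}

\begin{proof}
Number the rows $1,\dots,N=2^J-1$, and identify functions of the row with diagonal matrices. Level $l$ consists of the rows $2^l+r$ with $0\le r<2^l$. For $l\ge1$, let the parent of $2^l+r$ be $2^{l-1}+(r\bmod2^{l-1})$. Color each edge of this tree by the parity of the child's level and by the half of that level in which the child lies. Each of the four colors is a matching. Let $S_1,\dots,S_4$ be the permutation matrices that exchange matched rows.

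Let $\chi_n$ be the sum of $\gamma$ over $n$ and all its descendants. On an edge of color $q$ with child $n$, let $f_q$ equal $\chi_n$ at the child and $-\chi_n$ at the parent. Put $f_q=0$ on unmatched rows. Then
\[
S_qf_qS_q=-f_q,\qquad\gamma=f_1+f_2+f_3+f_4+\chi_1 1_{\{1\}} .
\]
So $S_q'=e^{-2\pi iLf_q}S_q$ is a unitary involution, and $S_q'S_q=e^{-2\pi iLf_q}$. Factoring a unitary operator into involutions is a classical device~\cite{HK}. We use it to obtain a path of bounded length.

For a unitary involution $S$, the unitary matrices $R_\theta(S)=\frac12(I+S)+\frac12e^{i\pi\theta}(I-S)$ join $I$ to $S$ as $\theta$ runs from $0$ to $1$. Let $\theta(t)$ be smooth, equal to $0$ near $t=0$ and equal to $1$ near $t=1$. Let $\varphi\in[0,2\pi)$ be congruent to $2\pi L\chi_1$ modulo $2\pi$. Put
\[
W(t)=e^{-i\theta(t)\varphi1_{\{1\}}}\prod_{q=1}^4R_{\theta(t)}(S_q')\,R_{\theta(t)}(S_q).
\]
This path joins $I$ to $e^{-2\pi iL\gamma}$, is constant near its ends, and has derivatives bounded independently of $L$. For $x=(j+t)L$ with $j\in\Z$ and $0\le t\le1$, define $G_\gamma(x)=e^{-2\pi ijL\gamma}W(t)$. This proves (a), and $\Gamma_\gamma(x)=e^{2\pi itL\gamma}W(t)$.

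Expanding the product writes $\Gamma_\gamma(x)$ as a sum of boundedly many terms with bounded coefficients. Each term is a product of diagonal phases and at most eight of the $S_q$. Cut level $l$ into $O(1)$ dyadic pieces of length $\max(1,2^{l-8})$. On vectors supported in one piece, each term acts as multiplication by a phase $e^{i\Phi(n)}$ followed by a translation.

On level $l$, the function $\chi$ is a sum of $O(N/2^l)$ translates of $\gamma$. The phase $\Phi$ involves only levels within $8$ of $l$. So by~\eqref{eq:chord} it extends smoothly to the real interval spanned by the piece, with
\begin{equation}\label{eq:Phi}
|\Phi^{(r)}|\le C_r\,L\,\frac N{2^l}\,\sqrt v\,N^{-r}=\frac{C_r\,N^{2-r}}{2^l\sqrt v},\qquad r\ge2 .
\end{equation}
Choose a power of two $h_l\asymp\max(1,(2^l\sqrt v)^{1/2})$, small enough that each piece can be divided into intervals of lengths
\[
1,1,2,4,\dots,h_l,\dots,h_l,\dots,4,2,1,1 .
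\]
If $h_l=1$, use single rows. The sampled system~\eqref{eq:sine} is an orthonormal basis for the piece. Let $h(g)$ be the length of the interval to which $g$ belongs.

If $h(g)=1$, then (b) is trivial. Otherwise, \eqref{eq:Phi} shows that $\Phi$ minus its tangent line has bounded derivatives on the scale $h(g)$. So $e^{i\Phi}g$ is a sum of two modulated smooth bumps of width $h(g)$, and Poisson summation gives (b).

If $H\le h_l$, level $l$ has $O(H)$ basis vectors of width less than $H$. If $H>h_l$, it has only $2^l\le CH^2/\sqrt v$ basis vectors in all. Summing over the levels gives (c).
\end{proof}

Take direct sums over the groups, so that $\Gamma_\alpha$, $\Gamma_\beta$ and the basis $\{g\}$ are defined on $\mathbb C^\cN$.

\paragraph{Step 3: Boundary modes}
The \emph{depth} of a frequency $\xi$ in row $n$ is $\min(\xi-\alpha_n,\beta_n-\xi)$. Let $f\in\ell^2(\Z;\mathbb C^\cN)$ have frequencies in $[-2w,2w]$, and let $f^\pm$ be its positive and negative frequency parts. Put
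\[
\mathsf Tf=\Gamma_\alpha f^++\Gamma_\beta f^- .
\]
By (a), each $G_\gamma$ differs negligibly, in the uniform norm, from a function with frequencies in $[-L^{\delta-1},L^{\delta-1}]$. This has three consequences, each up to a negligible operator error.
\begin{itemize}
\item The two terms have disjoint spectra in every row, so $\mathsf T$ is an isometry.
\item The map $\mathsf T$ sends frequency $\xi$ to depth $|\xi|$, with an error of at most $L^{\delta-1}$.
\item Its range contains every vector with depths in $[2L^{\delta-1},w]$. A preimage is obtained by applying $\Gamma_\alpha^*$ and $\Gamma_\beta^*$ to the parts near the two ends of the rows.
\end{itemize}

The \emph{boundary modes} are the vectors $F=\mathsf T(\psi_{\ell,r}\,g)$ with $\sqrt L\le\ell\le L$. Their Gram matrix is $\approx\bI$. By the properties of $Q_\ell$, the operator $\sum FF^*$ is $\approx I$ on depths in $[2L^{\delta-1},w/2]$.

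By (b), $U_jF$ has size $\lesssim\ell L/h(g)$. Call $F$ \emph{large} if $h(g)<\ell/\sqrt L$. For all other boundary modes, $U_jF$ has size $\lesssim L^{3/2}$.

\paragraph{Step 4: Interior modes}
The following lemma adapts the construction of one-dimensional Wannier functions by Nenciu and Nenciu~\cite{NN}.

\begin{lemma}\label{lem:wannier}
Let $P_1$ be self-adjoint on $\ell^2(\Z;\mathbb C^\cN)$, with $\|P_1^2-P_1\|\le\frac1{100}$ and with a kernel that vanishes for $|x-x'|>R$, where $R\ge1$. Let $P$ be its spectral projection for $(\frac12,\infty)$. The range of $P$ has an orthonormal basis whose members satisfy $\|e^{c|x-x_F|/R}F\|\le C$ for some centers $x_F$ and absolute constants $c,C$.
\end{lemma}

\begin{proof}
Let $X$ be multiplication by $\lfloor x/R\rfloor$, so that $P_1$ is block tridiagonal with respect to $X$. Let $\phi$ be a bounded $c$-Lipschitz function of $X$. Then $\|e^\phi P_1e^{-\phi}-P_1\|\le Cc$. Write $P$ as an integral of the resolvent over $|z-1|=\frac12$. For small $c$, a Neumann series gives $\|e^\phi[X,P]e^{-\phi}\|\le C_0$, with $C_0$ absolute.

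The operator $PXP+(I-P)X(I-P)$ is a bounded perturbation of $X$, so it has compact resolvent. It commutes with $P$. Hence the range of $P$ has an orthonormal basis of vectors with $PXF=\lambda F$, that is, $(X-\lambda)F=[X,P]F$. Take $\phi=\min(c|X-\lambda|,K)$. Then $\|(X-\lambda)e^\phi F\|\le C_0\|e^\phi F\|$. So at least three quarters of the squared norm of $e^\phi F$ lies in $|X-\lambda|\le2C_0$. This bounds $\|e^\phi F\|$ independently of $K$, and we let $K\to\infty$.
\end{proof}

Let $Z=\sum FF^*$, summed over the boundary modes with $\ell\le8\sqrt L$. Thus $Z=\mathsf TZ_0\mathsf T^*$, where $Z_0=Q_{\sqrt L/2}-Q_{8\sqrt L}$. The projection $Z_0$ is the identity on $w/12\le|\xi|\le2w/3$, and it preserves each of the two complementary bands.

Let $D_1,D_2,D_3$ be the Fourier projections onto depths below $w/4$, between $w/4$ and $w/2$, and above $w/2$. Step~3 gives
\[
Z^2\approx Z,\qquad ZD_2\approx D_2,\qquad D_1ZD_3\approx0 .
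\]
Hence $Z$ commutes with $D_3$ up to a negligible error.

Let $Y$ be a Fourier multiplier on the rows, smooth on the scale $w$, that is $0$ at depths below $w/4$ and $1$ at depths above $w/2$. Then $(I-Z)Y\approx(I-Z)D_3$. The right side is self-adjoint and idempotent up to negligible errors. The kernel of the left side decays rapidly on the scale $\sqrt L$. Symmetrize the left side, truncate its kernel at $R=L^{1/2+\delta}$, and apply Lemma~\ref{lem:wannier}. We obtain a projection $P\approx(I-Z)D_3$ and a basis of its range, which we call the \emph{interior modes}.

An interior mode has extent $\lesssim\sqrt L$ in $x$, so $U_jF$ has size $\lesssim L^{3/2}$. We have $PZ\approx0$ and $PD_1\approx0$. Up to a negligible error, the span of the boundary modes with $\ell>8\sqrt L$ lies in the range of $D_1$. So the interior and boundary modes together have Gram matrix $\approx\bI$. Their sum $\Pi=\sum FF^*$ is $\approx I$ on depths above $2L^{\delta-1}$, and $\approx0$ on depths below $-2L^{\delta-1}$.

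\paragraph{Step 5: Captured variance}
For fixed $L$, the modes decay rapidly and uniformly about their centers, and the centers have bounded density. The modes centered in $[-M,M]$ therefore satisfy
\[
\sum_F\langle F,\mathsf HF\rangle=\Tr\big(1_{[-M,M]}\,\mathsf H\,\Pi\,1_{[-M,M]}\big)+O_L(1).
\]
The frequencies with depth in $[-2L^{\delta-1},2L^{\delta-1}]$ have total measure $\lesssim1$ over all rows, and $|\mathsf H_n|\lesssim1/L$ on them. By the Cauchy--Schwarz inequality for the Frobenius norm, they contribute $\lesssim M/L$ to the trace in absolute value.

By~\eqref{eq:H}, the deeper frequencies contribute $(2M+1)L\int(\sigma-\mu)\Theta$, where
\[
\Theta(\eta,\xi)=\sum_{n\in\cN}\omega_n(\eta)^2\,1\{\xi\text{ has depth above }2L^{\delta-1}\text{ in row }n\}.
\]
We have $0\le\Theta\le1$, and $\Theta=1_\Omega$ outside $\{|\sigma-\mu|\le CL^{\delta-1}\}$. So $\int(\sigma-\mu)\Theta$ differs from $\int(\sigma-\mu)_+$ by $\lesssim L^{-2}$.

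Now discard the large modes. By~\eqref{eq:chord} and~\eqref{eq:H}, a boundary mode of scale $\ell$ in a group with parameter $v$ has $|\langle F,\mathsf HF\rangle|\lesssim\sqrt v/\ell+1/L$. By (c), the number of large modes of that scale and group per unit length is $\lesssim\ell^{-1}\min(\ell^2/(L\sqrt v),\,vL)$. The loss per unit length is therefore $\lesssim1/L$, because
\[
\frac1\ell\,\min\Big(\frac{\ell^2}{L\sqrt v},\,vL\Big)\Big(\frac{\sqrt v}\ell+\frac1L\Big)\le\frac1L+\frac{v^{1/4}}L .
\]
For the second term we bounded the minimum by the geometric mean. There are only $O(\log^2L)$ pairs of a scale and a group, so the total loss per unit length is also $\lesssim1/L$.

Finally, take the vectors $U_jF$ with $0\le j<K$, where $F$ is a remaining mode centered in $[-M,M]$. Let $K\to\infty$ and then $M\to\infty$. These vectors have size $\lesssim L^{3/2}$ and are negligible outside a box $\Lambda$ of volume $(2+o(1))MKL$. Their number per site is at most $|\cN|/L+o(1)<1$. Dividing the preceding estimates by $2ML$ gives $\Delta_\mu(\bA)\lesssim L^{-2}$. This proves Proposition~\ref{prop:block}. \qed

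\section{Proof of the Lower Bound}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:up}}
We use an outer function, a standard device in uncertainty principles for Hardy spaces~\cite{HJ}. For $d=1$, the lemma is close in spirit to the Tur\'an--Nazarov inequality~\cite{Naz}.

First let $f\in L^2(\R^d)$ be supported in a set $E$ of finite measure, and let $\tau\ge1$. After a modulation and a rotation, $\xi=0$ and $H=\{\xi_1\ge0\}$. On almost every line in the first coordinate direction, let $u$ be the function in the Hardy space $H^2$ of the upper half-plane whose boundary values have real part $1_E$. Then $\|u\|_{L^2(\R^d)}^2=2|E|$.

In the half-plane we have $\operatorname{Re}u\ge0$, so $|1-e^{-\tau u}|\le\tau|u|$. Hence $g=1-e^{-\tau u}$ also belongs to $H^2$ on almost every line. Its spectrum lies in $H$, its squared norm is at most $2\tau^2|E|$, and $|1-g|=e^{-\tau}$ on $E$. Writing $\hat f(0)=\int f\bar g+\int f(1-\bar g)$ gives
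\begin{equation}\label{eq:cont}
|\hat f(\xi)|^2\le4\tau^2|E|\int_H|\hat f|^2+2e^{-2\tau}|E|\,\|f\|^2 .
\end{equation}

To pass to the lattice, choose a function $\phi$ supported in a ball of radius $C\tau$ such that
\[
|\hat\phi|\ge\tfrac12\ \text{ on }\Omega,\qquad|\hat\phi|\le2\ \text{ on }\T,\qquad
\sum_{z\in\Z^d\setminus\{0\}}|\hat\phi(\cdot+z)|^2\le Ce^{-2\tau}\ \text{ on }\T .
\]
For example, take a cube slightly smaller than $\T$ that contains $\overline\Omega$ in its interior. Multiply the inverse transform of its indicator by $e^{-|x|^2/R}$ and by a smooth cutoff at radius $R$, where $R$ is a large multiple of $\tau$.

Apply~\eqref{eq:cont} to $f=\sum_zb(z)\phi(\cdot-z)$. Here $\hat f=\hat b\hat\phi$, $|E|\le Cs\tau^d$ and $\|f\|\le C\|b\|$. The choice $\tau=2\log s$ proves the lemma. \qed

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:main}}
Let $\varepsilon$ be small. Suppose that a feasible pair has $\cE(\bA,\bB)\le\varepsilon$, with $m$ so large that~\eqref{eq:conseq} holds. Let $N$ be the norm whose open unit ball is $\Omega$. Put $t=C_1\sqrt\varepsilon$ and $\mathcal S=\{1-t<N<1\}$, so that $|\mathcal S|\asymp t$.

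We have $\rho_\bB\ge\frac12\rho_\bA-\rho_{\bA-\bB}$. For a large constant $C_1$, \eqref{eq:L1} and~\eqref{eq:conseq} give
\begin{equation}\label{eq:shell}
\frac1{|\mathcal S|}\int_{\mathcal S}\rho_\bB\ge\frac12-\frac{C\sqrt\varepsilon}t\ge\frac14 .
\end{equation}
For $\xi\in\mathcal S$, let $H(\xi)=\{\xi':\xi'\cdot\nabla N(\xi)\ge N(\xi)\}$. The boundary of this half-space contains $\xi$. Sum Lemma~\ref{lem:up} over the columns of $\bB$, and use $\|\bB\|_F^2\le Cp$. This gives
\begin{equation}\label{eq:summed}
\rho_\bB(\xi)\le Cs\log^{d+2}s\int_{H(\xi)\cap\T}\rho_\bB+Cs^{-2}.
\end{equation}

Positive curvature implies
\[
\xi'\cdot\nabla N(\xi)\le N(\xi')\Big(1-c\,\Big|\frac\xi{|\xi|}-\frac{\xi'}{|\xi'|}\Big|^2\Big).
\]
Fix $\xi'\in\T$ and put $u=(N(\xi')-1)_+$. If $N(\xi')\le1-t$, then $\xi'$ lies in none of the half-spaces. Otherwise, the fraction of $\xi\in\mathcal S$ with $\xi'\in H(\xi)$ is at most
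\[
C(t+u)^{(d-1)/2}\le Ct^{(d-1)/2}(1+u/t).
\]
This inequality is where we use $d\le3$.

Next, $u\le C|\sigma-\mu|$ and $\rho_\bB\le2\rho_\bA+2\rho_{\bA-\bB}$. Using $\rho_\bA\le1$ where $u\le t$, and~\eqref{eq:conseq} for the remaining terms, we find
\[
\int_{\T\cap\{N>1-t\}}(1+u/t)\,\rho_\bB\le C(t+\varepsilon/t)\le Ct .
\]
Average~\eqref{eq:summed} over $\mathcal S$ and compare with~\eqref{eq:shell}:
\[
\tfrac14\le C\,s\log^{d+2}s\cdot t^{(d+1)/2}+Cs^{-2}.
\]
For large $s$, this forces $\varepsilon\ge c\,(s\log^{d+2}s)^{-4/(d+1)}$. \qed

\section{Proofs of Theorems~\ref{thm:diam} and~\ref{thm:free}}

\subsection{Proof of Theorem~\ref{thm:diam}}\label{app:diam}
Suppose that all supports have diameter at most $R$, where $R\ge1$. Translate each pair $(a_j,b_j)$ so that $b_j$ is supported in $|x|\le R$. This does not change $|\hat a_j|$ or $|\hat a_j-\hat b_j|$. Define the vector-valued functions $\mathsf a=p^{-1/2}(\hat a_j)_j$ and $\mathsf b=p^{-1/2}(\hat b_j)_j$. Then $|\mathsf a|=\sqrt{\rho_\bA}\le1$, and $\|\mathsf a-\mathsf b\|_2^2\le C\varepsilon$ by~\eqref{eq:conseq}.

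Let $K$ be the trigonometric polynomial with coefficients $\phi(x/R)$, where $\phi\in C_c^\infty$ equals $1$ on the unit ball. Then $\|K\|_1\le C$, $\|\nabla K\|_1\le CR$ and $K*\mathsf b=\mathsf b$. So $g=|K*\mathsf a|$ is $CR$-Lipschitz, and $\|g-\sqrt{\rho_\bA}\|_2^2\le C\varepsilon$. Together with~\eqref{eq:L1}, this gives $\|g-1_\Omega\|_2^2\le C\sqrt\varepsilon$.

On the other hand, $g$ varies by at most $\frac12$ on each normal segment of length $c/R$ centered on $\partial\Omega$. Hence $\|g-1_\Omega\|_2^2\ge c/R$, and $R\ge c\,\varepsilon^{-1/2}$. \qed

\subsection{Proof of Theorem~\ref{thm:free}}\label{app:free}
Newman~\cite{New} proved that for $n\ge5$, the polynomial $q(t)=\prod_{j=0}^{n-1}(t+e^{-j/\sqrt n})$ satisfies
\[
|q(-t)/q(t)|\le e^{-\sqrt n}\qquad\text{for }e^{-\sqrt n}\le t\le1 .
\]
We may assume that $s$ is large. Take $n=\lfloor(s-1)/2\rfloor$ and $\hat b(\xi)=q(\cos2\pi\xi)$, so that $b$ is real and $\|b\|_0\le s$. Let $\bB$ consist of $k-O(s)$ consecutive even translates of $b$ that fit in the grid, and let $\bA=\bB(\bB^\top\bB)^{-1}$. Zero columns may be appended to both matrices to reach $k$ columns.

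The matrices $\bB^\top\bB$ and $\bB^\top\bC\bB$ are Toeplitz. Their symbols at $2\xi$ are the averages of $|\hat b|^2$ and of $\sigma|\hat b|^2$ over $\{\xi,\xi+\frac12\}$. The first symbol is positive, since all roots of $q$ are negative. For Toeplitz matrices with smooth symbols $f>0$ and $g$, the normalized trace of $T(f)^{-1}T(g)$ tends to $\int g/f$~\cite{Gray}. Hence the captured variance per variable tends to $\int\sigma\rho$, where
\[
\rho(\xi)=\frac{q(t)^2}{q(t)^2+q(-t)^2},\qquad t=\cos2\pi\xi .
\]
Since $\int\rho=\frac12$, the excess error tends to $\int|\sigma-\mu|\,|\rho-1_\Omega|$. Where $|t|\ge e^{-\sqrt n}$, the integrand is at most $Ce^{-2\sqrt n}$. The remaining set has measure $O(e^{-\sqrt n})$, and $|\sigma-\mu|\le Ce^{-\sqrt n}$ on it. The total is at most $Ce^{-2\sqrt n}\le Ce^{-\sqrt s}$. \qed

\end{document}
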